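# $\hat\gamma$-CounterBoost: Trading Knowledge of the Load for Context in Light-Tailed M/G/1 Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Charlet and Van Houdt recently showed that $\gamma$-CounterBoost has the smallest response time tail prefactor among the Contextual CounterBoost policies in a light-tailed M/G/1 queue with $d$ job types. These policies may base the priority of a job on the types of the $M$ arrivals on either side of it. Context therefore cannot reduce the prefactor when the load is known. It also seems useless when the load is unknown, because the law of the type sequence does not depend on the load.

We show that context can nevertheless replace knowledge of the load, and we determine how much context is needed. We assume that the job size distributions are known and satisfy an identifiability condition, which holds for instance if two types are exponential with different means. Consider the loads in $[\lambda_0,1-\epsilon]$, with $\lambda_0$ fixed and $\epsilon$ small. The best worst-case relative excess over the prefactor of $\gamma$-CounterBoost with window $M$ is of order $\min\{1,\,1/(M\epsilon^2)+1/\sqrt M\}$, and we find the exact constant when $\epsilon^{-2}\ll M\ll\epsilon^{-4}$. With unbounded context, a single policy matches the prefactor of $\gamma$-CounterBoost at every load. If the size distributions are also unknown, no finite window guarantees any constant factor.

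## 1. Introduction

In an M/G/1 queue with light-tailed (class I [1]) job sizes, the response time under First Come First Served (FCFS) satisfies $P[R_{FCFS}>t]\sim c_{FCFS}e^{-\gamma t}$. No policy has a better decay rate than $\gamma$ [4], but the Nudge policy of Grosof et al. [7] has a smaller *prefactor*. Yu and Scully [12] minimized the prefactor for known job sizes with $\gamma$-Boost, and Harlev, Yu and Scully [8] did so for unknown sizes with a Gittins policy. Both policies use arrival times.

A second line of work uses only the types of the jobs and their arrival order [11, 5, 6]. Its most general result concerns the *Contextual CounterBoost* (CCB) policies of [6], a class credited there to Yu and Scully. A CCB policy serves jobs in order of arrival counter minus boost. The boost is a function of the type of the job and of its *context*, the types of the $M$ previous and $M$ next arrivals. Charlet and Van Houdt [6] proved that the best CCB policy is $\gamma$-CounterBoost, which ignores the context.

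### Tail Optimal Policies Are Tuned to the Load

The optimal parameters in [5, 6, 8, 11, 12] all depend on $\gamma$, and hence on the load $\lambda$. A scheduler that takes measurements can estimate these. For instance, Li et al. [9] fit $\gamma$ to observed response times and evaluate this experimentally.

The boosts of a CCB policy cannot use such measurements. They depend only on the types, which are i.i.d. with the same law at every load. This suggests that one CCB policy cannot be close to optimal at two very different loads. We show that it can.

### Long Delays Reveal the Load

The prefactor depends only on how a policy treats jobs that find a very large workload. It is classical that the arrivals preceding such a job follow an exponentially tilted law [3, 2]. The tilt is $\gamma$, so the type frequencies in the context of *these* jobs depend on the load.

Take two equally likely exponential types with means $1/2$ and $3/2$. At load $0.74$ about $56\%$ of the arrivals before a long delay have type 2, and $\gamma$-CounterBoost lets a type-1 job pass the type-2 jobs among the last 4 arrivals. At load $0.87$ these numbers are $53\%$ and 10. A policy can read the first number from the context and infer the second. For a typical job this inference is wrong, but typical jobs do not affect the prefactor. We call the resulting policy $\hat\gamma$-CounterBoost.

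### How Much Context Is Needed

Fix job size distributions that satisfy Assumption 1 below, and fix $\lambda_0\in(0,1)$. The *regret* of a policy at a given load is its relative excess over the prefactor of $\gamma$-CounterBoost tuned to that load. Let $\mathcal R(M,\epsilon)$ be the smallest worst-case regret over the loads $[\lambda_0,1-\epsilon]$ of a CCB policy with window $M$. We prove the following.

1. For all small $\epsilon$ and all $M\ge1$,
$$\mathcal R(M,\epsilon)\asymp\min\Big\{1,\ \frac1{M\epsilon^2}+\frac1{\sqrt M}\Big\}.$$
For $\epsilon^{-2}\ll M\ll\epsilon^{-4}$ we determine the exact constant and show that $\hat\gamma$-CounterBoost attains it.
2. If $M\ll\epsilon^{-2}$, a CCB policy whose prefactor stays within a constant factor of $c_{FCFS}$ on this range gains asymptotically nothing over FCFS at load $1-\epsilon$.
3. One policy, whose boosts depend only on the past type sequence, has exactly the prefactor of $\gamma$-CounterBoost at every load in $(0,1)$. By the first result, no finite window achieves this.

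We also show that knowledge of the job sizes cannot simply be dropped. For every $K$ there are two queues with the same type probabilities such that each CCB policy loses a factor $K$ in one of them.

### Main Technical Contribution

The Single Swap Theorem of [6] gives the effect of one elementary change to a policy. To compare arbitrary policies uniformly in the load, we prove an Inversion Theorem. It writes the difference between any two CCB prefactors as a sum over the pairs of jobs that the policies order differently.

Each pair then poses a hypothesis test about the load, with exactly $M$ informative samples. Our lower bounds combine this reduction with Le Cam's two-point method [10] and the averaging argument of Ziv and Zakai [13].

### Practical Issues

The heavy traffic boosts of [6] require the arrival rate, the mean size of each type and the second moment of the job size. Theorem 7 shows that a long context removes the need for the first and the last of these in heavy traffic. All our results concern prefactors, so $t\to\infty$ is taken first. We make no claim about moderate $t$.

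### Paper Organization

Section 2 describes the model and Section 3 proves the Inversion Theorem. The lower bounds are in Section 4 and the matching policy is in Section 5. Section 6 derives the exact constant, Section 7 treats unbounded context, and Section 8 concludes.

## 2. System Model and Contextual CounterBoost Policies

Jobs arrive according to a Poisson process of rate $\lambda$ and are numbered by $n\in\mathbb Z$ in order of arrival. Their types $I_n\in\{1,\dots,d\}$ are i.i.d. with probabilities $p_i>0$. A type-$i$ job has an independent size distributed as $S_i>0$, with mean $m_i$. The size $S$ of a random job has mean one, so the load is $\lambda$. All policies are non-preemptive and work conserving.

We assume that $S$ is class I. That is, $\theta^*=\sup\{\theta:E[e^{\theta S}]<\infty\}$ is positive and $E[e^{\theta S}]\to\infty$ as $\theta\uparrow\theta^*$. Write $s_i=E[e^{\gamma S_i}]$ and $s=\sum_ip_is_i$. The decay rate satisfies
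$$\lambda(s-1)=\gamma,\qquad\text{and}\qquad \gamma\sim 2(1-\lambda)/E[S^2]\ \text{ as }\lambda\to1. \tag{1}$$
The map $\lambda\mapsto\gamma$ is a decreasing bijection from $(0,1)$ to $(0,\theta^*)$, so we use $\gamma$ to index the load.

**Definition 1** ([6])**.** A CCB policy $b$ with window $M$ gives job $n$ the boost $B_n=b(I_{n-M},\dots,I_{n+M})$. Job $k$ has priority over job $n$, written $k\prec n$, if $k-B_k<n-B_n$, with ties going to the later arrival. The class of these policies is $\mathcal G_M$. The $\gamma$-CounterBoost policy has $B_n=b^*_{I_n}$, where
$$b_i^*=\frac{\log(s_i/(s_i-1))}{\log s}.$$

Let $P_n=\{k:k\prec n\}$, and write $\prec^*$ and $P_n^*$ in the case of $\gamma$-CounterBoost. We use one result from [6], namely its Theorem 2. In our notation it states that the prefactor $c_b=\lim_{t\to\infty}e^{\gamma t}P[R_b>t]$ of a CCB policy is
$$c_b=c_{FCFS}\;s^{-L}\,E\Big[s_{I_0}\prod_{n\in P_0,\ n>-L}s_{I_n}\Big]\qquad\text{for all large }L. \tag{2}$$
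This holds whatever boosts are used while a context is still incomplete.

It is convenient to absorb the factors with $n\le0$ into the measure. Define the *tilted type frequencies*
$$q_i(\gamma)=p_is_i/s.$$
Under $Q_\gamma$, with expectation $E_\gamma$, let the types be independent, with law $q(\gamma)$ for $n\le0$ and law $p$ for $n>0$. For a set $A\subset\mathbb Z$ that differs from $\{n\le0\}$ in finitely many elements, put
$$\Pi(A)=\prod_{n\in A,\ n>0}s_{I_n}\Big/\prod_{n\notin A,\ n\le0}s_{I_n}.$$
Adding a job $n$ to $A$ multiplies $\Pi(A)$ by $s_{I_n}>1$. If a random variable $f$ and such a random set $A$ depend on finitely many types, then for all large $L$
$$E_\gamma[f\,\Pi(A)]=s^{-L}E\Big[f\prod_{n\in A,\ n>-L}s_{I_n}\Big]. \tag{3}$$
Hence (2) becomes
$$\rho_b(\gamma):=c_b/c_{FCFS}=E_\gamma[s_{I_0}\Pi(P_0)]. \tag{4}$$
The types are i.i.d. on the right of (3). This gives the **shift rule**: adding $k$ to every job index in the definition of $f$ and $A$ multiplies $E_\gamma[f\,\Pi(A)]$ by $s^k$.

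**Definition 2.** Let $\rho^*(\gamma)$ be the value of (4) for $\gamma$-CounterBoost. The regret of $b$ is $r_b(\gamma)=\rho_b(\gamma)/\rho^*(\gamma)-1$. Let $\gamma_0$ and $\eta$ be the decay rates at loads $\lambda_0$ and $1-\epsilon$. Define
$$\mathcal R(M,\epsilon)=\inf_{b\in\mathcal G_M}\ \sup_{\eta\le\gamma\le\gamma_0}r_b(\gamma).$$

The following assumption is in force throughout.

**Assumption 1.** The map $\gamma\mapsto q(\gamma)$ is one-to-one on $[0,\theta^*)$ and its derivative does not vanish there.

It suffices that $s_j'/s_j>s_i'/s_i$ on $[0,\theta^*)$ for one pair of types, since $q_j/q_i$ then has a positive derivative. This holds if two types are exponential with different means, or if the types are defined by size thresholds. As $q_i'(0)=p_i(m_i-1)$, the assumption implies that the means are not all equal. With $u_i=p_im_i$, the following constants are therefore positive:
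$$\sigma^2=\sum_ip_i(m_i-1)^2,\qquad V=\sum_{i,j:\ m_i<m_j}u_iu_j\log^2(m_j/m_i).$$

In Sections 2 to 6 we take $0<\gamma\le\gamma_0$. The constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, may depend on $p$, the size distributions and $\lambda_0$. They never depend on $b$, $M$, $\epsilon$ or $\gamma$. For example, $\eta\asymp\epsilon$ and $s_i-1\asymp\log s\asymp\gamma$.

We use the norm $\|x\|^2=\sum_ix_i^2/p_i$ and its inner product. We also write
$$\beta_i(\gamma)=b_i^*-b_d^*,\qquad z_k=k-b^*_{I_k}+b^*_{I_0}.$$
Thus $z_k$ is the boosted counter of job $k$ minus that of job $0$ under $\gamma$-CounterBoost.

**Lemma 1.**

(a) $\beta_i(\gamma)=\gamma^{-1}\log(m_d/m_i)+O(1)$ and $\beta_i'(\gamma)=\gamma^{-2}\log(m_i/m_d)+O(1)$.

(b) $q_i(\gamma)\asymp1$, and $\|q(\gamma)-q(\gamma')\|\asymp|\gamma-\gamma'|$ on $[0,\gamma_0]$.

(c) An interval of length $y$ contains $z_k$ for at most $d(y+1)$ jobs $k$. Moreover $\Pi(P_0^*)\asymp1$, $\rho^*\asymp1$, and $|\log(\Pi(P_k^*)/\Pi(P_0^*))|\lesssim\gamma(|z_k|+1)$.

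(d) As $\gamma\to0$, we have $\rho^*\to\prod_jm_j^{-u_j}$, and $\Pi(P_0^*)/(m_{I_0}\rho^*)\to1$ in $Q_\gamma$-probability.

*Proof.* (a) The functions $(s_i-1)/\gamma$ and $(\log s)/\gamma$ are analytic and positive on $[0,\gamma_0]$, with values $m_i$ and $1$ at zero. Hence $\gamma\beta_i(\gamma)$ is analytic there, with value $\log(m_d/m_i)$ at zero.

(b) This follows from Assumption 1 by compactness.

(c) The values $z_k$ of jobs of one type are at least one apart, which gives the count. The set $P_0^*$ differs from $\{n\le0\}$ in $O(1/\gamma)$ jobs. It differs from $P_k^*$ only in jobs $n$ with $z_n$ between $0$ and $z_k$. Each job changes $\log\Pi$ by $O(\gamma)$.

(d) Given $I_0=i$, the variable $\log\Pi(P_0^*)$ is a sum of $O(1/\gamma)$ independent terms of size $O(\gamma)$. Its variance therefore tends to zero. A type-$j$ job $n$ belongs to $P_0^*$ if $n<\beta_j-\beta_i$, and does not if $n>\beta_j-\beta_i$. So the mean is
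$$\sum_j(p_j+o(1))\,(\beta_j-\beta_i+O(1))\log s_j\ \longrightarrow\ \sum_ju_j\log(m_i/m_j).$$
Thus $\Pi(P_0^*)\to m_i\prod_jm_j^{-u_j}$ in probability. Now apply bounded convergence in (4). ∎

The limit of $\rho^*$ was obtained in [6, Theorem 5]. It is less than one because $\sum_ju_j\log(u_j/p_j)>0$.

## 3. The Inversion Theorem

For $k\in\mathbb Z$ define
$$w_k=s_{I_0}(s_{I_k}-1)-s^{-k}s_{I_k}(s_{I_0}-1)=s_{I_0}(s_{I_k}-1)(1-s^{-z_k}). \tag{5}$$
This is the weight that appears in the Single Swap Theorem of [6]. The next result handles all swaps at once.

**Theorem 1 (Inversion Theorem).** Let $b$ and $b'$ be CCB policies with orders $\prec$ and $\prec'$. Let $F_k$ be the event that $0\prec'k$ and $k\prec0$. Then
$$\rho_b-\rho_{b'}=\sum_kE_\gamma\big[1(F_k)\,w_k\,\Pi(P_0'\cup P_k)\big]=\sum_kE_\gamma\big[1(F_k)\,w_k\,\Pi(P_0\cap P_k')\big]. \tag{6}$$

*Proof.* All sums are finite because the boosts are bounded. Add the jobs of $P_0\setminus P_0'$ to $P_0'$ one at a time in the order $\prec$. Just before job $k$ is added, the current set is $P_0'\cup P_k$. Hence
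$$\Pi(P_0\cup P_0')-\Pi(P_0')=\sum_k1(0\prec'k,\ k\prec0)\,(s_{I_k}-1)\,\Pi(P_0'\cup P_k).$$
Exchanging the roles of the two policies gives
$$\Pi(P_0\cup P_0')-\Pi(P_0)=\sum_k1(-k\prec'0,\ 0\prec-k)\,(s_{I_{-k}}-1)\,\Pi(P_{-k}'\cup P_0).$$
Subtract the second identity from the first, multiply by $s_{I_0}$ and take expectations. By (4), the left side becomes $\rho_b-\rho_{b'}$. By the shift rule, term $k$ of the second sum becomes
$$s^{-k}E_\gamma\big[1(F_k)\,s_{I_k}(s_{I_0}-1)\,\Pi(P_0'\cup P_k)\big].$$
This proves the first equality.

For the second, start from $P_0\cap P_0'$. Add the missing jobs of $P_0$ in the order $\prec'$, or those of $P_0'$ in the order $\prec$. This expresses $\Pi(P_0)-\Pi(P_0\cap P_0')$ and $\Pi(P_0')-\Pi(P_0\cap P_0')$ as the same two sums, with the sets replaced by $P_0\cap P_k'$ and $P_{-k}\cap P_0'$. The same subtraction and shift finish the proof. ∎

**Corollary 1.** Take $\prec'$ to be $\prec^*$. Then $z_k\ge0$ and $w_k\ge0$ on $F_k$, and
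$$\sum_kE_\gamma[1(F_k)w_k\Pi(P_0^*)]\ \le\ \rho_b-\rho^*\ \le\ \sum_kE_\gamma[1(F_k)w_k\Pi(P_k^*)]. \tag{7}$$
If $\mathrm{Inv}_k$ is the event that $\prec$ and $\prec^*$ order jobs $0$ and $k$ differently, then
$$\rho_b-\rho^*\ \ge\ \sum_{k\ge1}E_\gamma\big[1(\mathrm{Inv}_k)\,|w_k|\,\min\{\Pi(P_0^*),\Pi(P_k^*)\}\big]. \tag{8}$$

*Proof.* The signs follow from (5), and (7) follows because $\Pi$ is monotone. For $k\ge1$, the shift rule turns term $-k$ on the left of (7) into $E_\gamma[1(k\prec^*0,\ 0\prec k)\,(-w_k)\,\Pi(P_k^*)]$. Adding the terms $k$ and $-k$ gives (8). ∎

In particular $r_b\ge0$, which is the main theorem of [6].

## 4. Lower Bounds on the Context Window

Take types $i,j$ with $m_i<m_j$ and let $\Delta_{ij}(\gamma)=b_i^*-b_j^*$. If $I_0=j$ and $I_k=i$ with $k\ge1$, then $z_k=k-\Delta_{ij}$, and $k\prec^*0$ exactly when $k\le\Delta_{ij}$. The probability that $b$ gets this decision wrong is
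$$\alpha_{ijk}(\gamma)=Q_\gamma(\mathrm{Inv}_k\mid I_0=j,\ I_k=i).$$

**Lemma 2.** Let $b\in\mathcal G_M$.

(a) For each fixed $K$, with an implied constant depending on $K$,
$$r_b(\gamma)\gtrsim\gamma^2\sum_{1\le k\le K/\gamma}|k-\Delta_{ij}(\gamma)|\,\alpha_{ijk}(\gamma).$$

(b) If $k\ge1$ and $\Delta_{ij}(\gamma')<k<\Delta_{ij}(\gamma)$, then
$$\alpha_{ijk}(\gamma)+\alpha_{ijk}(\gamma')\ \ge\ 1-d_{TV}\big(q(\gamma)^{\otimes M},q(\gamma')^{\otimes M}\big)\ \ge\ \tfrac12e^{-CM(\gamma-\gamma')^2}.$$

*Proof.* (a) For these $k$ we have $|z_k|\lesssim1/\gamma$, so $|w_k|\asymp\gamma^2|z_k|$. Apply (8) and Lemma 1(b,c).

(b) The event $\{k\prec0\}$ is determined by $I_{-M},\dots,I_{k+M}$. It is an error at $\gamma'$, and its complement is an error at $\gamma$. Given $I_0$ and $I_k$, the two laws of these types differ only in $I_{-M},\dots,I_{-1}$. This gives the first inequality.

The second follows from the bound $1-d_{TV}\ge\frac12e^{-\mathrm{KL}}$ [10, Lemma 2.6]. By Lemma 1(b), the Kullback–Leibler divergence is $O(M(\gamma-\gamma')^2)$. ∎

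**Theorem 2.** For all sufficiently small $\epsilon$ and all $M\ge1$,
$$\mathcal R(M,\epsilon)\gtrsim\min\Big\{1,\ \frac1{M\epsilon^2}+\frac1{\sqrt M}\Big\}.$$

*Proof.* Fix types with $m_i<m_j$ and write $\Delta=\Delta_{ij}$. For small $\eta$, Lemma 1(a) gives $\Delta\asymp1/\eta$ and $-\Delta'\asymp1/\eta^2$ on $[\eta,4\eta]\subset[\eta,\gamma_0]$. So there is a $\bar\gamma\in[2\eta,3\eta]$ at which $k_0=\Delta(\bar\gamma)$ is a positive integer.

Put $\delta=\min\{\eta,M^{-1/2}\}$. For some $y\asymp\delta/\eta^2$ we have
$$\Delta(\bar\gamma+\delta)\le k_0-2y,\qquad \Delta(\bar\gamma-\delta)\ge k_0+2y.$$
The interval $[k_0,k_0+y]$ contains at least $\max\{1,y\}$ integers $k$. Each of them is $O(1/\eta)$ and lies between the two values of $\Delta$, at distance at least $y$ from both. Since $M\delta^2\le1$, Lemma 2(b) bounds the sum of its two error probabilities from below by a positive constant. Lemma 2(a) now gives, for every $b\in\mathcal G_M$,
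$$r_b(\bar\gamma-\delta)+r_b(\bar\gamma+\delta)\gtrsim\eta^2y\max\{1,y\}\gtrsim\delta+\delta^2/\eta^2.$$
Substituting $\delta$ and using $\eta\asymp\epsilon$ proves the claim. ∎

For short windows, Theorem 2 shows that a constant fraction of the gain over FCFS is lost. In fact all of it is lost, unless the policy is far worse than FCFS at another load.

**Theorem 3.** Let $K,M\ge1$ and $0<\epsilon\le1-\lambda_0$. Suppose $b\in\mathcal G_M$ satisfies $c_b\le Kc_{FCFS}$ at all loads in $[\lambda_0,1-\epsilon]$. Then at load $1-\epsilon$,
$$c_b\ge\big(1-C\sqrt K\,(M\epsilon^2)^{1/4}\big)\,c_{FCFS},$$
where $C$ does not depend on $K$.

*Proof.* Apply the second form of (6) with $b'$ equal to FCFS. Only terms with $k\ge1$ appear, and $w_k<0$ requires $k\le C/\gamma$. For such $k$ we have $|w_k|\lesssim\gamma$ and $\Pi(P_0\cap P_k')\le\Pi(P_k')\lesssim1$. Hence every CCB policy satisfies
$$1-\rho_b(\gamma)\le C\gamma\sum_{1\le k\le C/\gamma}Q_\gamma(k\prec0). \tag{9}$$

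Let $\theta=\min\{\gamma_0,M^{-1/2}\}\asymp M^{-1/2}$. If $\theta\le\eta$, the claim is trivial for large $C$, so assume $\theta>\eta$.

At decay rate $\theta$, every $k\ge C/\theta$ has $z_k\ge1/\theta$, provided $C$ is large. Then $0\prec^*k$ and $w_k\gtrsim\theta$. So (7) gives
$$K\ge\rho_b(\theta)\gtrsim\theta\sum_{k\ge C/\theta}Q_\theta(k\prec0).$$
Bounding the remaining terms by one, we get $\sum_{k\ge1}Q_\theta(k\prec0)\lesssim K/\theta$.

For $k\ge1$ the event $\{k\prec0\}$ involves at most $M+1$ tilted types. By Cauchy–Schwarz and Lemma 1(b),
$$Q_\eta(k\prec0)^2\le Q_\theta(k\prec0)\Big(\sum_i\frac{q_i(\eta)^2}{q_i(\theta)}\Big)^{M+1}\le Q_\theta(k\prec0)\,(1+C\theta^2)^{M+1}\lesssim Q_\theta(k\prec0).$$
Applying Cauchy–Schwarz to the sum in (9) gives
$$1-\rho_b(\eta)\le C\eta\sqrt{1/\eta}\,\sqrt{K/\theta}\lesssim\sqrt K\,(M\epsilon^2)^{1/4}.\qquad∎$$

The tilted frequencies reveal the ratios $s_i/s$, but not $s$ itself. When the size distributions are unknown, no window makes up for this.

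**Theorem 4.** For every $K\ge1$ there are two queues, each with two exponential types and with the same type probabilities, with the following property. Every CCB policy, with any window, has $\rho_b/\rho^*>K$ in at least one of them.

*Proof.* In the first queue take $m_i=1/(2p_i)$ with $p_1\ne p_2$. By Lemma 1(d), $\rho^*\to2\sqrt{p_1p_2}$ as $\lambda\to1$. Fix $p$ and $\lambda$ such that $\rho^*<1/(2K)$, and let $s_1,s_2$ belong to this queue.

For $x>1$, give the second queue the decay rate $\gamma'=\sum_ip_i(1-1/(xs_i))$ and the means $(1-1/(xs_i))/\gamma'$. Its mean job size is one, and its transforms at $\gamma'$ are $xs_1$ and $xs_2$. Both queues therefore have the same measure $Q$. Put $\nu=\sum_{k\ge1}Q(k\prec0)$.

In the second queue the boosts $b_i^*$ tend to zero as $x\to\infty$. For large $x$, the order $\prec^*$ is thus FCFS, and (5) gives $w_k\Pi(P_0^*)\ge(x-1)/2$ for all $k\ge1$. If $\rho_b/\rho^*\le K$ in this queue, then (7) gives $\nu\le2K/(x-1)$.

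In the first queue, (9) gives $\rho_b\ge1-C\nu$, with $C$ independent of $x$ and $b$. For large $x$ this is at least $1/2$, which exceeds $K\rho^*$. ∎

## 5. Optimality of $\hat\gamma$-CounterBoost

We now match Theorem 2 with a policy that looks only at past arrivals and does not depend on $\epsilon$.

**Definition 3.** Let $M\ge\gamma_0^{-2}$, and let $\hat q_n$ be the empirical distribution of $I_{n-M},\dots,I_{n-1}$. Let $\hat\gamma_n$ be the smallest minimizer of $\|\hat q_n-q(\theta)\|$ over $\theta\in[M^{-1/2},\gamma_0]$. The $\hat\gamma$-CounterBoost policy $\hat b\in\mathcal G_M$ gives job $n$ the boost $B_n=\beta_{I_n}(\hat\gamma_n)$.

Underestimating $\gamma$ is exponentially costly, and the cutoff $M^{-1/2}$ keeps this cost integrable.

**Theorem 5.** For all $M\ge\gamma_0^{-2}$ and $0<\gamma\le\gamma_0$,
$$r_{\hat b}(\gamma)\lesssim\min\Big\{1,\ \frac1{M\gamma^2}+\frac1{\sqrt M}\Big\}.$$

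*Proof.* All boosts of $\hat b$ are $O(\sqrt M)$. If $\gamma<M^{-1/2}$, then (4) gives $\rho_{\hat b}\le e^{C\gamma\sqrt M}\lesssim1$, which suffices.

Now assume $a:=1/(\gamma\sqrt M)\le1$. The $\beta_i(\gamma)$ are then also $O(\sqrt M)$. So in (7) the event $F_k$ is empty for $|k|>U$, where $U=C\sqrt M$. Put
$$Z=\sqrt M\max_{|n|\le U}|\hat\gamma_n-\gamma|.$$
Since $\gamma$ is a candidate in the minimization, $\|q(\hat\gamma_n)-q(\gamma)\|\le2\|\hat q_n-q(\gamma)\|$. Also $\|\hat q_n-\hat q_0\|\lesssim|n|/M$. By Lemma 1(b),
$$Z\lesssim1+\sqrt M\,\|\hat q_0-q(\gamma)\|.$$
Under $Q_\gamma$, the vector $\hat q_0$ is the empirical distribution of $M$ samples from $q(\gamma)$. By Hoeffding's inequality, $E_\gamma[e^{KZ}]$ is therefore bounded uniformly in $M$ and $\gamma$, for each fixed $K$.

Let $e_n=B_n-\beta_{I_n}(\gamma)$ be the boost error, and let $D=2\max_{|n|\le U}|e_n|$. Lemma 1(a) gives $\gamma|e_n|\lesssim|\hat\gamma_n-\gamma|/\hat\gamma_n$. Because $\hat\gamma_n\ge M^{-1/2}$, this last ratio is at most $Z$. It follows that $\gamma/\hat\gamma_n\le1+Z$, so the ratio is also at most $aZ(1+Z)$. Thus
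$$\gamma D\lesssim\min\{Z,\ aZ(1+Z)\}. \tag{10}$$

On $F_k$ we have $0\le z_k\le e_k-e_0\le D$. By Lemma 1(c), at most $d(D+1)$ of the events $F_k$ occur. Each has $w_k\lesssim\gamma^2D$ and $\Pi(P_k^*)\lesssim e^{C\gamma D}$. Therefore
$$Y:=\sum_k1(F_k)\,w_k\,\Pi(P_k^*)\lesssim\gamma D(\gamma D+\gamma)e^{C\gamma D}\lesssim(a^2+\gamma a)\,e^{CZ}. \tag{11}$$
By (7), $r_{\hat b}\le E_\gamma[Y]/\rho^*\lesssim a^2+\gamma a$, which is the claim. ∎

**Corollary 2.** For all sufficiently small $\epsilon$ and all $M\ge1$,
$$\mathcal R(M,\epsilon)\asymp\min\Big\{1,\ \frac1{M\epsilon^2}+\frac1{\sqrt M}\Big\}.$$

*Proof.* Combine Theorems 2 and 5. For $M<\gamma_0^{-2}$ use FCFS, whose regret is bounded by Lemma 1(c). ∎

The two terms have different origins. At load $1-\epsilon$, the optimal boosts can be estimated to within about $1/(\epsilon^2\sqrt M)$ positions. For $\epsilon^{-2}\ll M\ll\epsilon^{-4}$ this error spans many positions, and the loss is quadratic in it. For $M\gg\epsilon^{-4}$ it is less than one position. The worst case then occurs near a load at which some $\lfloor b_i^*-b_j^*\rfloor$ jumps, and there the loss is linear.

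## 6. Heavy Traffic

In the quadratic regime the upper and lower bounds can be made to agree exactly.

**Theorem 6.** If $\epsilon\to0$, $M\epsilon^2\to\infty$ and $M\epsilon^4\to0$, then
$$\mathcal R(M,\epsilon)\sim\frac{V\,E[S^2]^2}{8\sigma^2}\cdot\frac1{M\epsilon^2}.$$
The worst-case regret of $\hat\gamma$-CounterBoost has the same asymptotics.

*Proof.* By (1), the right side is asymptotic to $V/(2\sigma^2M\eta^2)$.

*Upper bound.* For $\gamma\ge K\eta$, Theorem 5 gives $M\eta^2r_{\hat b}(\gamma)\lesssim K^{-2}+o(1)$. For a large fixed $K$ this is below $V/(2\sigma^2)$. It remains to prove
$$\limsup a^{-2}r_{\hat b}(\gamma)\le V/(2\sigma^2)$$
along any sequence with $\gamma\in[\eta,K\eta]$. We keep the notation of the proof of Theorem 5. Now $a\to0$ and $h:=a/\gamma\to\infty$. We write $o_P(1)$ for a term that tends to zero in $Q_\gamma$-probability.

By (10), $\gamma D=o_P(1)$. So with probability tending to one, $F_k$ occurs only for $|k|\le C/\gamma$. Uniformly over $|n|\le C/\gamma$, we have $\sqrt M\|\hat q_n-\hat q_0\|\lesssim a$ and $\hat\gamma_n/\gamma=1+o_P(1)$. In particular, with probability tending to one all these minimizers are interior, and then
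$$\langle\hat q_n-q(\hat\gamma_n),\,q'(\hat\gamma_n)\rangle=0.$$
We have $q_i'(\hat\gamma_n)=p_i(m_i-1)+o_P(1)$ and $\|q'(0)\|^2=\sigma^2$. Hence, uniformly over these $n$,
$$\sqrt M(\hat\gamma_n-\gamma)=\xi+o_P(1),\qquad \xi=\frac{\sqrt M}{\sigma^2}\sum_i\big(\hat q_{0,i}-q_i(\gamma)\big)m_i.$$
The variable $\xi$ is independent of $I_0$, and $E_\gamma[\xi^2]\to1/\sigma^2$. Lemma 1(a) gives $e_n=h\,(\xi\log(m_{I_n}/m_d)+o_P(1))$.

Condition on $I_0=i$. Uniformly over the jobs $k$ of type $j$ for which $F_k$ occurs, (5) and Lemma 1(c,d) give
$$0\le z_k\le h\big(\xi\log(m_j/m_i)+o_P(1)\big),\qquad w_k\le(1+o(1))\gamma^2m_jz_k,\qquad \frac{\Pi(P_k^*)}{\rho^*}=m_i+o_P(1).$$
Since $h\to\infty$, the law of large numbers gives, for each $y\ge0$,
$$h^{-2}\sum_kz_k\,1(I_k=j,\ 0\le z_k\le hy)=p_jy^2/2+o_P(1).$$
By monotonicity this holds uniformly for $y$ in bounded sets, so $y$ may be replaced by a tight random variable. As $\gamma h=a$, we obtain
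$$\frac{Y}{a^2\rho^*}\le\frac{m_i}2\sum_ju_j\Big(\big(\xi\log(m_j/m_i)\big)^+\Big)^2+o_P(1).$$
The left side is uniformly integrable by (11), because $\gamma a=o(a^2)$. Take expectations, average over $i$ using $q_i\to p_i$, and pair $(i,j)$ with $(j,i)$. The result is $\limsup a^{-2}r_{\hat b}\le V/(2\sigma^2)$.

*Lower bound.* We average the regret over $\Gamma=[\eta,\eta+\ell]$, where $M^{-1/2}\ll\ell\ll\eta$. All error terms below are uniform over $b\in\mathcal G_M$.

Fix $T>0$ and types with $m_i<m_j$, and let $\Lambda=\log(m_j/m_i)$. On $\Gamma$ we have $\Delta_{ij}'=-(1+o(1))\Lambda/\eta^2$. Consider the points $\gamma_k\in\Gamma$ at which $\Delta_{ij}$ equals an integer $k$ and which are at least $T/\sqrt M$ from both ends of $\Gamma$. Since $\ell/\eta^2\to\infty$, there are $(1+o(1))\ell\Lambda/\eta^2$ of them.

Let $\gamma=\gamma_k+v$ with $|v|\le T/\sqrt M$, and condition on $I_0=j$ and $I_k=i$. Then $|z_k|=(1+o(1))\Lambda|v|/\eta^2=o(1/\gamma)$, so $|w_k|=(1+o(1))m_i\Lambda|v|$. By Lemma 1(c,d), the minimum in (8) equals $\rho^*(m_j+o_P(1))$. The extra conditioning on $I_k$ changes $\Pi(P_0^*)$ only by a factor $1+O(\gamma)$. So this part of (8) contributes at least
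$$u_iu_j\Lambda|v|\,\big(\alpha_{ijk}(\gamma_k+v)-o(1)\big) \tag{12}$$
to $r_b(\gamma_k+v)$.

Fix $x\in(0,T]$ and consider the log-likelihood ratio between the two laws $q(\gamma_k\pm x/\sqrt M)^{\otimes M}$. By the central limit theorem it is asymptotically normal under these laws, with variance $4\sigma^2x^2$ and means $\pm2\sigma^2x^2$, uniformly in $k$. With $\Phi$ the standard normal distribution function, Lemma 2(b) gives
$$\alpha_{ijk}(\gamma_k-x/\sqrt M)+\alpha_{ijk}(\gamma_k+x/\sqrt M)\ge2\Phi(-\sigma x)-o(1).$$
Hence the integral of (12) over $|v|\le T/\sqrt M$ is at least
$$\frac{u_iu_j\Lambda}M\Big(\int_0^T2x\,\Phi(-\sigma x)\,dx-o(1)\Big).$$

Distinct triples $(i,j,k)$ correspond to distinct nonnegative parts of (8), so these contributions add up. Summing them and dividing by $\ell$ gives
$$\sup_{\gamma\in\Gamma}r_b(\gamma)\ge\frac V{M\eta^2}\Big(\int_0^T2x\,\Phi(-\sigma x)\,dx-o(1)\Big).$$
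As $T\to\infty$ the integral tends to $1/(2\sigma^2)$. ∎

In the example of the introduction, $V=\frac3{16}\log^23$, $\sigma^2=1/4$ and $E[S^2]=5/2$. The constant in Theorem 6 is then about $0.71$.

Definition 3 uses the full size distributions. In heavy traffic, the $p_i$ and $m_i$ are enough.

**Theorem 7.** Let $b\in\mathcal G_M$ have the boosts
$$B_n=\frac{\log(m_d/m_{I_n})}{\hat\gamma_n},\qquad\text{where now}\qquad\hat\gamma_n=\max\Big\{\frac1{\sqrt M},\ \frac{\sum_i\hat q_{n,i}m_i-1}{\sigma^2}\Big\}.$$
If $\gamma\to0$ and $M\gamma^2\to\infty$, then $r_b(\gamma)=O(1/(M\gamma^2)+\gamma^2)$.

*Proof.* Let $\tilde\gamma=(\sum_iq_i(\gamma)m_i-1)/\sigma^2=\gamma+O(\gamma^2)$, which eventually exceeds $M^{-1/2}$. Repeat the proof of Theorem 5 with $\tilde\gamma$ in place of $\gamma$ in the definition of $Z$. The bound on $Z$ is unchanged.

Since $\log(m_d/m_i)/\tilde\gamma=\beta_i(\gamma)+O(1)$, the right side of (10) gains a term $O(\gamma)$. Then (11) becomes $Y\lesssim(a+\gamma)^2e^{CZ}$, and (7) gives the result. ∎

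## 7. Unbounded Context: One Policy for Every Load

We now let the boost depend on all previous types. A longer window is no longer automatically better, because only a finite stretch of the past is tilted and the whole past has frequencies $p$. The policy must first find the scale of that stretch.

In this section $|\cdot|$ is the maximum norm, and $\hat q_n(k)$ is the empirical distribution of $I_{n-k},\dots,I_{n-1}$. The order of $\theta$-CounterBoost depends only on the integer matrix
$$N^*(\theta)=\big((\lfloor b_i^*(\theta)-b_j^*(\theta)\rfloor)^+\big)_{i,j}.$$
For each matrix that occurs, fix one nonnegative boost vector that produces it. Let $\bar b(\theta)$ be the vector fixed for $N^*(\theta)$.

**Definition 4.** The unbounded $\hat\gamma$-CounterBoost policy computes the boost of job $n$ in three steps.

1. Let $L_n$ be the largest integer $\ell\ge1$ with $|\hat q_n(\ell^4)-p|\ge1/\ell$.
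2. Let $\hat\gamma_n$ be the smallest $\theta\in[0,\theta^*)$ with $|\hat q_n(L_n^2)-q(\theta)|\le L_n^{-1/4}$.
3. Set $B_n=\min\{L_n,\ \bar b_{I_n}(\hat\gamma_n)\}$.

If $L_n$ or $\hat\gamma_n$ does not exist, or if $\hat\gamma_n=0$, set $B_n=0$.

By Hoeffding's inequality, the test in step 1 succeeds at level $\ell$ with probability at most $2de^{-2\ell^2}$. Almost surely, only finitely many levels succeed. A system that starts with job 1 can use just the levels with $\ell^4<n$, and by Borel–Cantelli this changes only finitely many boosts.

**Theorem 8.** At every load $\lambda\in(0,1)$, the stationary response time $R$ under the policy of Definition 4 satisfies
$$\lim_{t\to\infty}e^{\gamma t}P[R>t]=\rho^*(\gamma)\,c_{FCFS}.$$

*Proof.* Formula (2) does not apply to this policy, so we compare response times directly. Fix the load. Constants may now depend on it.

*Step 1: the target policy.* Each $b_i^*-b_j^*$ is analytic, so $N^*(\theta)$ is constant on some interval $(\gamma-\kappa,\gamma)$ with $0<\kappa<\gamma$. Let $\bar b$ be the corresponding boost vector.

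For $\theta$ in this interval, Corollary 1 gives $\rho_{\bar b}(\theta)\le\rho_{b^*(\gamma)}(\theta)$. Both sides are continuous in $\theta$ by (4), so $\rho_{\bar b}(\gamma)=\rho^*(\gamma)$. Let $\bar R$ be the response time under $\bar b$. It suffices to show that $e^{\gamma t}(P[R>t]-P[\bar R>t])\to0$.

By Assumption 1, $q(\theta)$ is bounded away from $q(\gamma)$ on $[0,\gamma-\kappa]$. Hence, for all large $\ell$,
$$L_n=\ell\ \text{ and }\ |\hat q_n(\ell^2)-q(\gamma)|<\ell^{-1/4}\quad\Longrightarrow\quad\hat\gamma_n\in(\gamma-\kappa,\gamma)\ \text{ and }\ B_n=\bar b_{I_n}. \tag{13}$$

*Step 2: when the two policies agree.* Run both policies on the same input and tag job $0$. Let job $n$ have size $X_n$, arrive at time $A_n$ and find workload $W_n$. Put $\Sigma_j=X_0+\dots+X_j$ and $U=\lceil\max_i\bar b_i\rceil$, and let
$$J=\max\big(\{U\}\cup\{k>0:B_k\ge k\}\big).$$
By Borel–Cantelli, $J$ is finite. Boosts are nonnegative, so no job after $J$ passes job $0$ under either policy. Hence $\max\{R,\bar R\}\le W_0+\Sigma_J$.

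Let $G$ be the event that $B_n=\bar b_{I_n}$ for $-U\le n\le J$ and that $A_{-2U-1}+W_{-2U-1}>A_U$. On $G$ we have $J=U$, and the following holds under both policies.

- Jobs $n<-U$ are served before job $0$, and jobs $n>U$ after it.
- Jobs $n\le-2U-1$ have priority over all jobs in $[-U,0]$. So no job in $[-U,0]$ starts before time $A_{-2U-1}+W_{-2U-1}>A_U$.
- Consequently, job $0$ and any other job with $|n|\le U$ are both present when the first of them starts. They are served in order of priority, which is the same under both policies.

Thus $R=\bar R$ on $G$, and
$$\big|P[R>t]-P[\bar R>t]\big|\le\sum_{j\ge U}P[W_0>t-\Sigma_j,\ J=j,\ G^c]. \tag{14}$$

*Step 3: change of measure.* Let $T_n=A_{n+1}-A_n$ and $H_k=\sum_{n=-k}^{-1}(X_n-T_n)$, so that $W_0=\sup_{k\ge0}H_k$. By (1), $e^{\gamma(X_n-T_n)}$ has mean one. It is therefore the density of a tilted law for the triple $(I_n,X_n,T_n)$. Under that law, $I_n$ has distribution $q(\gamma)$ and $X_n-T_n$ has a positive mean.

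Take two independent i.i.d. sequences of triples indexed by $\mathbb Z$, one with the original law and one with the tilted law. Compute $\Sigma_j$ from the original sequence, and let $\tau$ be the first $k\ge0$ at which the tilted sequence has $H_k>t-\Sigma_j$. Replace the original triples $-\tau,\dots,-1$ by the tilted ones, and call the resulting law $P_{t,j}$.

Splitting according to the value of $\tau$ shows that, for every event $F$,
$$P[W_0>t-\Sigma_j,\ F]=E_{t,j}\big[e^{-\gamma H_\tau}1(F)\big]\le e^{-\gamma t}E_{t,j}\big[e^{\gamma\Sigma_j}1(F)\big].$$
Choose $\nu>1$ with $\nu\gamma<\theta^*$. By Hölder's inequality, $e^{\gamma t}$ times the right side of (14) is at most
$$\sum_{j\ge U}C^{j+1}\,P_{t,j}[J=j,\ G^c]^{1-1/\nu}. \tag{15}$$

*Step 4: large boosts are rare.* Call level $\ell$ *regular at $n$* if the original sequence has $|\hat q_n(\ell^4)-p|<1/(2\ell)$ and the tilted sequence has $|\hat q_n(\ell^2)-q(\gamma)|<\ell^{-1/4}/2$. This notion does not depend on $t$ or $j$. By Hoeffding's inequality, it fails with probability at most $4d\exp(-\ell^{3/2}/2)$.

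We claim that, for a large constant $\ell_1$, the combined sequence satisfies
$$L_n=\ell\ge\max\{\ell_1,|n|\}\ \text{ and }\ \ell\text{ regular at }n\quad\Longrightarrow\quad B_n=\bar b_{I_n}. \tag{16}$$
Indeed, replacing $\tau$ types has moved $\hat q_n(\ell^4)$ by more than $1/(2\ell)$, so $\tau\ge\ell^3/2\ge\ell^2+|n|$. All but at most $|n|\le\ell$ of the $\ell^2$ types before job $n$ therefore come from the tilted sequence. Hence
$$|\hat q_n(\ell^2)-q(\gamma)|<\ell^{-1/4}/2+1/\ell<\ell^{-1/4},$$
and (13) applies.

If $J=j>\max\{U,\ell_1\}$, then $L_j\ge B_j\ge j>U$. By (16), some level $\ell\ge j$ is then not regular at $j$. So $P_{t,j}[J=j]\le C\exp(-j^{3/2}/4)$, uniformly in $t$. The terms of (15) are thus dominated by a summable sequence.

*Step 5: each term vanishes.* Fix $j$ and let $t\to\infty$, so that $\tau\to\infty$ almost surely. Fix $n\in[-U,j]$.

If all negative indices were tilted, the test in step 1 of Definition 4 would succeed at every large level, by the strong law and $q(\gamma)\ne p$. Each level involves finitely many types, so $L_n\to\infty$ almost surely. All large levels are regular at $n$, so (16) gives $B_n=\bar b_{I_n}$ for large $t$.

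Moreover $W_{-2U-1}\ge H_\tau-H_{2U+1}\to\infty$, while $A_U-A_{-2U-1}$ is eventually constant. Hence $P_{t,j}[J=j,\ G^c]\to0$. Dominated convergence in (15) completes the proof. ∎

## 8. Conclusion

At a known load, context does not reduce the prefactor [6]. We showed that it can replace knowledge of the load, provided that the size distributions are known and satisfy Assumption 1. For loads in $[\lambda_0,1-\epsilon]$ with $\epsilon\to0$, the worst-case regret can be made to vanish if and only if $M\epsilon^2\to\infty$. The $\hat\gamma$-CounterBoost policy achieves the optimal rate, and its unbounded version has zero regret at every load.

Two questions remain open. The first is the exact constant when $M$ is of order $\epsilon^{-2}$, or at least of order $\epsilon^{-4}$. The second concerns finite thresholds. Our policies learn the load only after the queue has been growing for a long time, and it would be useful to know how large $t$ must be before their tail falls below that of FCFS.
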